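# Bounded Sources That Finitely Many Interior Quantiles Cannot Separate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pham has proposed to separate a mixture of independent sources by means of finitely many quantiles of the outputs. He obtained a global contrast for bounded sources from the two extreme levels 0 and 1. We show that these levels cannot be replaced by any finite set of interior ones. For every such set we construct two independent, identically distributed, bounded sources, all of whose normalized linear combinations have exactly the Gaussian quantiles at these levels. Their density can have any finite degree of smoothness. It can be taken log-concave, or else such that a rotation of the sources has arbitrarily large mutual information. The mixing matrix of these two sources is then not determined by the quantiles, even if they are known in all directions. For any number of sources greater than one, no criterion built from these output quantiles and the determinant is a contrast for all bounded sources. On the other hand, every interval of levels, however short, determines the mixing matrix of any number of bounded sources having densities.

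**Index Terms**

Separation of sources. Contrast. Identifiability. Independent component analysis. Order statistic. Quantile. Radon transform. Stationary phase.

## I. INTRODUCTION

In the basic model of blind source separation, the observed vector is $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible $K\times K$ matrix and $\mathbf S$ has independent components. A contrast, in the sense of Comon [2], is a function of a matrix $\mathbf B$ whose minima are exactly those $\mathbf B$ for which $\mathbf{BX}$ reproduces the sources up to order and scale. The mutual information between the outputs is the standard example.

Pham [11] discretized the mutual information into a criterion involving finitely many quantiles of each output. When the levels of these quantiles lie inside $(0,1)$, he proved a local contrast property under a condition on the source densities. When the levels are just 0 and 1 and the sources are bounded, he proved a global one. Since extreme observations are fragile, one would like a global guarantee from interior levels, possibly with a better formula. The simulations in [11] suggest that two interior order statistics may be enough in practice. It is also conjectured there that, for bounded sources, the bias caused by leaving out the extremes is often small.

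Subsequent guarantees rely either on the extremes or on the whole distribution. The range contrast has no spurious local optima [12], [15]. Spacing estimates of the entropy [7] and the recent Wasserstein contrasts [5], [6] involve the entire quantile function. On the negative side, Rényi's entropies need not be contrasts [13]. It is also remarked in [14] that quantile measures seem to lack the additivity properties from which contrasts are usually derived, following Huber [4]. These objections concern particular formulas or methods of proof. They leave open whether the quantiles contain the information needed to separate.

We prove that they may not. Given finitely many interior levels, there are two bounded sources whose quantiles at these levels are the same in every direction, and equal to those of a Gaussian pair. Thus Maxwell's characterization of the normal law by independence and rotation invariance fails when the invariance is required of finitely many interior quantiles only. A variant of the example puts all the global minima of Pham's criterion as near as one likes to a rotation by $45^\circ$. We then show that the finiteness of the set of levels matters: for bounded sources with densities, any interval of levels determines the mixing matrix.

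Without independence, different distributions can share even all their halfspace depth contours [8]. The difficulty here is that the distribution must be a product, so that one function of one variable has to satisfy as many functional equations as there are levels. We solve them by using the quadratic interaction of fast oscillations, an idea which goes back to Nash [10]. The result on intervals adapts arguments from analytic tomography [1], [3].

All statements concern theoretical quantiles, not samples. The proofs are collected in the appendix. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $^{\mathrm T}$ for the transpose, and $\mathrm i$ for the imaginary unit.

## II. FORMULATION

For a random variable $Y$, let $Q_Y(u)=\inf\{y:P(Y\le y)\ge u\}$ when $0<u\le1$, and let $Q_Y(0)$ be the lower end of its support. Given levels $u_1<\dots<u_L$ with $L\ge2$, the criterion of [11] is, up to an additive constant,

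$$C_d(\mathbf B)=\sum_{i=1}^K\sum_{l=2}^L\frac{u_l-u_{l-1}}{u_L-u_1}\ln\big[Q_{(\mathbf{BX})_i}(u_l)-Q_{(\mathbf{BX})_i}(u_{l-1})\big]-\ln|\det\mathbf B|.\tag{2.1}$$

Whatever formula is used in place of (2.1), a criterion based on a set of levels $U$ depends on the distribution of $\mathbf X$ only through the numbers

$$Q_{\mathbf b^{\mathrm T}\mathbf X}(u),\qquad \mathbf b\in\mathbb R^K,\quad u\in U.\tag{2.2}$$

Consider mixtures $\mathbf{AS}$ and $\tilde{\mathbf A}\tilde{\mathbf S}$, each of $K$ independent bounded sources having densities. We call $U$ *separating for $K$ sources* if two such mixtures can have the same numbers (2.2) only when $\mathbf A^{-1}\tilde{\mathbf A}$ is the product of a permutation and a diagonal matrix. This is necessary for the existence of a contrast based on $U$ and valid for all such sources.

A set containing 0 or 1 is separating. Indeed, (2.2) then gives the convex hull of the support of $\mathbf X$, which is a parallelepiped with edges parallel to the columns of $\mathbf A$. This is the geometry behind the global contrast of [11].

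## III. FINITELY MANY INTERIOR LEVELS

### A. Construction of the sources

A function of an angle will be called *symmetric* if it is even and has period $\pi/2$. For two independent sources with the same even density, the probability in (3.1) below is necessarily symmetric. Our main result is that, near the Gaussian values, it can be moved in any smooth symmetric direction, or not moved at all, by bounded sources.

**Proposition 1:** *Let $0<z_1<\dots<z_m$, let $k\ge2$ be an integer, and let $\beta_1,\dots,\beta_m$ be infinitely differentiable symmetric functions. There exist $\tau>0$ and an even probability density $f$ of class $C^k$ such that, if $S_1,S_2$ are independent with density $f$,*

$$P(S_1\cos\theta+S_2\sin\theta\le z_l)=\Phi(z_l)+\tau\beta_l(\theta)\qquad\text{for all }\theta\text{ and }l.\tag{3.1}$$

*The support of $f$ is a bounded interval, inside which $f>0$, and the moments of $f$ up to order $k$ are those of $\phi$. One may also impose either one of the following properties:*

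*(i) $f$ is log-concave;*

*(ii) the mutual information between $S_1+S_2$ and $S_1-S_2$ exceeds any number given in advance.*

The mechanism is as follows. Add to the density a small, rapidly oscillating term of the form $b(x)\cos(\lambda x^2/2)$. If $b$ is supported away from $0$ and the $\pm z_l$, this has almost no linear effect on (3.1). However, the joint density now contains the product of two such terms, and hence a radial wave $\cos[\lambda(x^2+y^2)/2]$. The lines $x\cos\theta+y\sin\theta=z_l$ are all tangent to one circle, on which this wave has constant phase. The wave therefore makes a contribution to (3.1) which varies slowly with $\theta$ and can be prescribed through $b$. A series of such terms, with growing frequencies, removes exactly the error made by truncating the Gaussian density.

### B. Consequences for the contrast property

Taking $\beta_l=0$ yields the following result.

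**Proposition 2:** *Let $U\subset(0,1)$ be finite and let $k\ge2$. There is a density $f$, with the properties listed in Proposition 1 and either (i) or (ii), such that*

$$Q_{b_1S_1+b_2S_2}(u)=\sqrt{b_1^2+b_2^2}\;\Phi^{-1}(u)\qquad\text{for all }b_1,b_2\in\mathbb R,\ u\in U.\tag{3.2}$$

*In particular, $U$ is not separating for two sources.*

*Further, let $K\ge2$ sources have density $f$, and let $\mathbf R_\theta$ be the rotation of the first two coordinates by $\theta$. Then every function of $\det\mathbf B$, of the quantiles $Q_{(\mathbf{BX})_i}(u)$ with $u\in U$, and of the joint moments of $\mathbf{BX}$ up to order $k$, is constant along the curve $\mathbf B=\mathbf R_\theta\mathbf A^{-1}$.*

Thus *a finite set of levels is separating for two sources if and only if it contains 0 or 1*. The last assertion of the Proposition excludes even a strict local minimum at the solution, after the scale factors have been removed. It also shows that whitening, or adding finitely many cumulants to the criterion, does not help.

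By (ii), the failure is not confined to sources of small negentropy. However fine the interior grid, $C_d$ can be constant on a curve along which the mutual information, which $C_d$ approximates, varies by an arbitrary amount. Version (i) has a geometric reading: a compactly supported log-concave product measure in the plane can have any finite number of exactly circular depth contours, or floating bodies (see [9] for these notions).

With a nonzero $\beta_m$, the criterion strictly prefers an almost equal mixture of the sources.

**Proposition 3:** *Let $0<u_1<\dots<u_L<1$, $k\ge2$ and $\delta>0$. There are two independent bounded sources, with a common even log-concave $C^k$ density, for which $C_d$ attains its minimum and has the following property. At every global minimizer $\mathbf B$, the polar angle of each row of $\mathbf{BA}$ is within $\delta$ of an odd multiple of $\pi/4$.*

For two uniform sources and the levels $u,1-u$ with $u$ small, the contamination coefficients found in [11] are about $2u$ in absolute value. In Proposition 3 they are arbitrarily near 1, however small $u$ is. This does not contradict the conjecture that the bias is *often* small. It does rule out a nontrivial bound valid for all bounded log-concave sources. The sources depend on the grid, and our log-concave ones are very close to Gaussian.

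## IV. AN INTERVAL OF LEVELS

One might attribute the above failure to the loss of the tails. The next result shows that the extremes are determined by central quantiles, provided that a continuum of them is known.

**Proposition 4:** *Let $K\ge2$ and let $U\subset[0,1]$ contain a nonempty open interval. If two mixtures of $K$ independent bounded sources having densities yield the same numbers (2.2), then their supports have the same convex hull. Hence $U$ is separating for $K$ sources.*

For instance, the levels between $0.49$ and $0.51$ are separating for two sources, whereas the levels $j/10^6$, $0<j<10^6$, are not. Proposition 4 is a uniqueness statement, and we claim no stability for it.

One case remains open. For $K\ge3$, Proposition 2 excludes criteria built from finitely many interior quantiles of the $K$ outputs. It does not decide whether the whole family (2.2) determines $\mathbf A$ when $U\subset(0,1)$ is finite.

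## APPENDIX

### A. Chirps and their interactions

Fix $z_1,\dots,z_m$ and put $z_0=0$. The letters $c,C,C_s$ denote positive constants which may change from line to line. They may depend on fixed data, including orders of differentiation or expansion and the constants in a hypothesis. They never depend on the large parameters $\mu,\kappa$ or on the index $n$ used below. A quantity is *negligible in $\mu$* if it is $O(\mu^{-p})$ for every $p$.

Let $\|e\|_s$ be the largest supremum norm of the derivatives of $e$ of orders $0,\dots,s$, and let

$$|g|_s=\max_{j\le s}\sup_x(1+|x|)^{s+2}|g^{(j)}(x)|.$$

We say that $g$ *has scale $\mu$* if $|g|_s\le C_s\mu^{s+1}$ for all $s$.

For even integrable $f,g$, let $T_l(f,g)(\theta)$ be the integral of $f(x)g(y)$ over the half-plane $x\cos\theta+y\sin\theta\le z_l$. Let $W(f,g)$ be the vector with components $\frac12[T_l(f,g)+T_l(g,f)]$. Since $T_l(f,g)(\pi/2-\theta)=T_l(g,f)(\theta)$, the function $W(f,g)$ is symmetric, and it is enough to estimate it on $[0,\pi/4]$.

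Write $F,G$ for the primitives of $f,g$ vanishing at $-\infty$. For $|\theta|<\pi/2$,

$$T_l(f,g)(\theta)=\int F(z_l\sec\theta-y\tan\theta)g(y)\,dy=\cos\theta\int F(x_t)g(y_t)\,dt,\tag{A.1}$$

where $x_t=z_l\cos\theta-t\sin\theta$ and $y_t=z_l\sin\theta+t\cos\theta$. Differentiation gives

$$\|W(f,g)\|_s\le C_s|f|_s|g|_s.\tag{A.2}$$

We use two standard facts. The first is the interpolation inequality

$$\|e\|_s\le C_s\|e\|_0^{1/2}\|e\|_{2s}^{1/2}.\tag{A.3}$$

It implies that if $\|e\|_0$ is negligible and each $\|e\|_s$ is bounded by a power of $\mu$, then each $\|e\|_s$ is negligible.

The second is the non-stationary phase estimate. Let $A$ be smooth and compactly supported, with $\int|A^{(j)}|\le C_jD\mu^j$ for all $j$. Let $q$ be a real polynomial of degree at most two, with $|q'|\ge c\mu^2$ and $|q''|\le C\mu|q'|$ on the support of $A$. Then $|(1/q')^{(j)}|\le C_j\mu^{j-2}$ there, and $p$ integrations by parts yield

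$$\Big|\int Ae^{\mathrm iq}\Big|\le C_pD\mu^{-p}.\tag{A.4}$$

A *$\mu$-chirp* is a function $\psi=\Psi'$ with

$$\Psi(x)=\mathrm{Re}\,[a(x)e^{\mathrm i\lambda x^2/2}],\qquad\lambda=\mu^8.$$

Here $a$ is odd and complex valued, $\|a\|_s\le C_s\mu^s$ for all $s$, and the support of $a$ lies in $[-z_m,z_m]$ at distance at least $c/\mu$ from $0,\pm z_1,\dots,\pm z_m$. Thus $\psi=\mathrm{Re}\,[be^{\mathrm i\lambda x^2/2}]$ with $b=a'+\mathrm i\lambda xa$. A $\mu$-chirp is even and has scale $\lambda$. By (A.4), each of its moments is negligible in $\mu$.

**Lemma 1:** *If $\psi$ is a $\mu$-chirp and $g$ is even and has scale $\mu$, then each $\|W(\psi,g)\|_s$ is negligible in $\mu$.*

*Proof.* By (A.2) and (A.3), it suffices to treat $s=0$. Let $0\le\theta\le\pi/4$ and use the first integral in (A.1).

In $T_l(g,\psi)$ the phase is $\lambda y^2/2$, and $|y|\ge c/\mu$ on the support of the amplitude. So (A.4) applies with $D=\lambda\mu$.

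In $T_l(\psi,g)$, put $x=z_l\sec\theta-y\tan\theta$. If $\theta\ge\mu^{-3}$, the phase $q(y)=\lambda x^2/2$ satisfies

$$|q'|=\lambda|x|\tan\theta\ge c\mu^4,\qquad |q''/q'|\le 1/|x|\le C\mu,$$

and (A.4) applies again. If $\theta<\mu^{-3}$, the integrand vanishes unless $|x-z_l|\ge c/\mu$, which forces $|y|\ge c\mu^2$. The integral is then at most $C_p|g|_p\,\mu^{-2(p+1)}\le C_p\mu^{-p-1}$ for every $p$. ∎

Now divide $[0,\pi/4]$ at finitely many *nodes*, including $0$ and $\pi/4$, so that each open interval $\Gamma$ between consecutive nodes has two properties:

(a) On $\Gamma$, none of the functions $z_l\cos\theta$, $z_l\sin\theta$, $\sqrt2z_l\cos\theta$, $\sqrt2z_l\sin\theta$, $z_l\cos2\theta$ $(1\le l\le m)$ takes any of the values $z_0,\dots,z_m$.

(b) The length $|\Gamma|$ satisfies $4z_m|\Gamma|\le\min_j(z_j-z_{j-1})$.

This is possible because the functions in (a) are strictly monotone on $[0,\pi/4]$. Let $\Gamma'$ and $\Gamma''$ consist of the points of $\Gamma$ at distance at least $\frac12\mu^{-1/2}$ and $\mu^{-1/2}$, respectively, from its ends. Each function in (a) varies by at least $c\ell^2$ over any subinterval of length $\ell$. Hence, on $\Gamma'$, it stays at distance at least $c/\mu$ from $z_0,\dots,z_m$.

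We call a pair $(l,\Gamma)$ an *arc*. Given an arc and a function $h$ supported in $\Gamma$, let $[h]$ be the symmetric $\mathbb R^m$-valued function which, on $[0,\pi/4]$, has $l$-th component $h$ and other components zero.

**Lemma 2:** *Fix an arc $(l,\Gamma)$ and integers $s_0,p$. Let $h$ be real, supported in $\Gamma''$, with $\|h\|_s\le C_s\mu^s$ for all $s$. Then there is a $\mu$-chirp $\psi$ such that*

$$\|W(\psi,\psi)-[h]\|_{s_0}\le C\mu^{-p}.$$

*For fixed $\mu$, the map $h\mapsto\psi$ is affine and continuous in the $C^\infty$ topology.*

*Proof.* Put $I=z_l\cos\Gamma'$ and $J=z_l\sin\Gamma'$. The interval $I$ lies to the right of $z_l/\sqrt2$ and $J$ to its left, each at distance at least $c/\mu$. Choose $\chi$ supported in $I$, equal to 1 near $z_l\cos\Gamma''$, with $\|\chi\|_s\le C_s\mu^s$. For $x>0$ set

$$a(x)=\chi(x)+\frac{d(x)}{\mathrm i\lambda x},$$

and extend $a$ to an odd function. The function $d$, chosen below, will be supported in $z_l\sin\Gamma''$ and will satisfy

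$$\|d\|_s\le C_s\lambda^{1/2}\mu^s\qquad\text{for all }s.\tag{A.5}$$

By (a), this defines a $\mu$-chirp.

For $0\le\theta\le\pi/4$ and $1\le j\le m$, (A.1) gives

$$T_j(\psi,\psi)=\frac{\cos\theta}2\,\mathrm{Re}\int a(x_t)\Big[b(y_t)e^{\mathrm i\lambda(x_t^2+y_t^2)/2}+\overline{b(y_t)}\,e^{\mathrm i\lambda(x_t^2-y_t^2)/2}\Big]dt,$$

where $(x_t,y_t)$ runs along the line at distance $z_j$ from the origin. Split the integral according to the sign in the phase, and according to which of $\pm I,\pm J$ contain $x_t$ and $y_t$.

*Step 1: all terms but one are negligible.* At a point $(x,y)=(x_t,y_t)$, put $r=\sqrt{x^2+y^2}$. Let $\xi_1,\xi_2$ be the components of the vector $(x,\pm y)$ along $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$. The phase has derivative $\lambda\xi_2$, and its second derivative is at most $\lambda$ in modulus. We have

$$x^2\pm y^2=z_j\xi_1+t\xi_2,\qquad r-|\xi_2|\le|\xi_1|\le r,\qquad z_j\le r,\quad|t|\le r.$$

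It follows that

$$|\xi_2|\ge\tfrac12|\rho-z_j|,\qquad\text{where }\rho=|x^2\pm y^2|/r.$$

By (A.4), a term is therefore negligible if $|\rho-z_j|\ge c/\mu$ on its support. This holds in four cases.

1. The sign is $+$, and $|x|,|y|$ are both in $I$ or both in $J$. Then $\rho\in\sqrt2I\cup\sqrt2J$, and (a) applies.
2. The sign is $-$, and $|x|,|y|$ are both in $I$ or both in $J$. Then $\rho\le\sqrt2z_m|\Gamma|\le z_1/2$ by (b).
3. The sign is $-$, and one of $|x|,|y|$ is in $I$ and the other in $J$. In the positive quadrant, $(x^2-y^2)/r$ increases with $x$ and decreases with $y$. Its extreme values on $I\times J$ are thus taken at the two corners lying on the circle of radius $z_l$. So $\rho\in z_l\cos2\Gamma'$, and (a) applies.
4. The sign is $+$, one of $|x|,|y|$ is in $I$ and the other in $J$, and $j\ne l$. Then $|\rho-z_l|\le z_m|\Gamma|$, and (b) applies.

In the remaining terms the sign is $+$ and $j=l$, so the phase is $\lambda(z_l^2+t^2)/2$. Note that $x_0\ge z_l/\sqrt2$ and $y_0\ge0$. If $x_t\notin I$ or $y_t\in-J$, we therefore have $|t|\ge c/\mu$, and (A.4) applies once more. Only one term is left, namely

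$$\frac{\cos\theta}2\,\mathrm{Re}\Big[e^{\mathrm i\lambda z_l^2/2}\int A(t)e^{\mathrm i\lambda t^2/2}dt\Big],\tag{A.6}$$

where $A(t)=\chi(x_t)b_J(y_t)$ and $b_J(y)=d(y)+\big(d(y)/(\mathrm i\lambda y)\big)'$.

*Step 2: choice of $d$.* For any integer $M\ge1$,

$$\int Ae^{\mathrm i\lambda t^2/2}dt=\sqrt{\frac{2\pi}\lambda}\,e^{\mathrm i\pi/4}\Big[\sum_{j<M}\frac{(\mathrm i/2\lambda)^j}{j!}A^{(2j)}(0)+O\big(\lambda^{-M}\|A\|_{2M+2}\big)\Big].$$

This is the usual stationary phase expansion. It follows from Parseval's formula and Taylor's formula for $e^{-\mathrm i\xi^2/2\lambda}$, since $A$ is supported in a fixed bounded interval.

If $\theta\in\Gamma''$, then $\chi=1$ near $x_0$. Otherwise $b_J=0$ near $y_0$. In both cases,

$$A^{(2j)}(0)=(1-y_0^2/z_l^2)^j\,b_J^{(2j)}(y_0).$$

The above sum is thus $(d+\mathcal Nd)(y_0)$, where the differential operator $\mathcal N$ is defined by

$$d+\mathcal Nd=\sum_{j<M}\frac1{j!}\Big[\frac{\mathrm i(1-y^2/z_l^2)}{2\lambda}\Big]^j\partial_y^{2j}\Big[d+\Big(\frac d{\mathrm i\lambda y}\Big)'\Big].$$

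Recall that $y\ge c/\mu$ on $J$. Hence, if $e$ is supported in $J$ with $\|e\|_s\le C_sD\mu^s$ for all $s$, then $\|\mathcal Ne\|_s\le C_sD\mu^{s-6}$ for all $s$. Put

$$\gamma=\sqrt{2\pi/\lambda}\;e^{\mathrm i\pi/4+\mathrm i\lambda z_l^2/2},\qquad d_0(z_l\sin\theta)=\frac{2h(\theta)}{\gamma\cos\theta},\qquad d=\sum_{j<M}(-\mathcal N)^jd_0,$$

with $d_0=0$ outside $z_l\sin\Gamma''$. Then (A.5) holds and $d+\mathcal Nd=d_0-(-\mathcal N)^Md_0$. So (A.6) equals $h(\theta)+O(\mu^{2-6M})$.

We have shown that $\|W(\psi,\psi)-[h]\|_0\le C\mu^{2-6M}$. By (A.2), the norm of order $2s_0$ of this difference is at most $C\lambda^{4s_0+2}$, with an exponent independent of $M$. The Lemma follows from (A.3) on taking $M$ large. ∎

### B. Conditions at the nodes

Lemma 2 does not act at the nodes. These will be handled by a correction of finite dimension.

Fix an integer $N$, and let $\mathcal E$ be the Banach space of symmetric $\mathbb R^m$-valued $C^N$ functions, with norm $\|\cdot\|_N$. For $e\in\mathcal E$, let $\mathcal Je$ list its derivatives of orders $0,\dots,N$ at the nodes. We omit the odd orders at $0$ and $\pi/4$, where they vanish by symmetry. Let $\mathcal Mg$ list the moments $\int x^{2j}g$ for $0\le2j\le k$. Put $Z=z_m+1$.

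**Lemma 3:** *There is a finite-dimensional space $V$ of smooth even functions, compactly supported in $(-Z,Z)$, such that*

$$\mathcal L(g,h)=\big(2W(\phi,g)+h,\ \mathcal Mg\big)$$

*is an isomorphism of $V\times\ker\mathcal J$ onto $\mathcal E\times\mathbb R^{\lfloor k/2\rfloor+1}$.*

*Proof.* It is enough to show that the components of $g\mapsto(2\mathcal JW(\phi,g),\mathcal Mg)$ are linearly independent on the even functions in $C_c^\infty(-Z,Z)$. Indeed, this map is then a bijection from some finite-dimensional $V$ onto its target space, and one inverts $\mathcal L$ by solving first for $g$ and then for $h$. Suppose that a linear combination of these components vanishes.

Regard the components as distributions on $(0,Z)$. For $0\le\alpha<\pi/2$,

$$T_l(\phi,g)(\alpha)=\int\Phi(z_l\sec\alpha-x\tan\alpha)g(x)\,dx,$$

and $T_l(g,\phi)(\theta)=T_l(\phi,g)(\pi/2-\theta)$. So all the contributions are given by smooth functions, except

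$$\partial_\theta^{2j}T_l(g,\phi)(0)=G^{(2j)}(z_l)\int y^{2j}\phi(y)\,dy+\sum_{i<2j}c_{lji}\,G^{(i)}(z_l).$$

The functionals $g\mapsto G^{(i)}(z_l)$ are a function with a jump at $z_l$, the Dirac mass at $z_l$, and its derivatives up to sign. They are linearly independent modulo smooth functions. Hence all the coefficients belonging to the node $0$ vanish.

What remains is integration against an entire function

$$\Lambda(x)=\Lambda_0(x)+\sum_{l,\alpha,j}c_{l\alpha j}\,\partial_\alpha^j\Phi(z_l\sec\alpha-x\tan\alpha).$$

Here $\Lambda_0$ is an even polynomial, and $\alpha$ runs through the nonzero nodes and their reflections about $\pi/4$. Each coefficient belonging to a nonzero node occurs as some $c_{l\alpha j}$, doubled if $\alpha=\pi/4$.

We have $\Lambda(x)+\Lambda(-x)=0$ on $(0,Z)$, hence everywhere. Differentiating gives a linear relation, with polynomial coefficients, among the constant 1 and the functions $\phi(z_l\sec\alpha\pm x\tan\alpha)$. These are exponentials of polynomials, no two of which differ by a constant. They are therefore linearly independent over the polynomials. Thus, for each $l$ and $\alpha$,

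$$\sum_jc_{l\alpha j}\,\partial_\alpha^j\big[\tan\alpha\;\phi(z_l\sec\alpha-x\tan\alpha)\big]=0.$$

The $j$-th derivative here is $\phi(z_l\sec\alpha-x\tan\alpha)$ times a polynomial in $x$ of degree exactly $2j$, with leading coefficient $\tan\alpha\,(-\tan\alpha\sec^2\alpha)^j$. So all $c_{l\alpha j}$ vanish, and then $\Lambda_0=0$. ∎

### C. Proofs of the Propositions

**Proof of Proposition 1**

Let $\nu$ be the number of arcs and take $N=8^{\nu+2}(k+2)$ in Lemma 3. For a large number $\kappa$, put

$$\epsilon=\kappa^{-N},\qquad\mu_n=\kappa^{8^{n-1}},\qquad\delta_n=\mu_{n+1}^{-k-2}\qquad(n\ge1).$$

Fix a norm on $V$, and let $\mathcal B$ be the set of $(g,h)\in V\times\ker\mathcal J$ with $\|g\|\le\epsilon$ and $\|h\|_N\le\epsilon$. We look for $f$ in the form $f_0+g+w(h)$ with $(g,h)\in\mathcal B$. All estimates below are uniform on $\mathcal B$.

*Step 1: the starting function.* Let $\chi_0$ be the survival function of the density proportional to $e^{-1/[x(1-x)]}$ on $(0,1)$. It is smooth, nonincreasing and log-concave. Then $\phi_\kappa(x)=\phi(x)\chi_0(|x|-\kappa)$ is smooth and log-concave, and each $|\phi_\kappa-\phi|_s$ is negligible in $\kappa$.

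Fix a smooth even function $\eta$ with values in $[0,1]$, supported in $[-z_1/2,z_1/2]$ and equal to 1 near 0. Fix also a smooth even function $\sigma>-1$ with period 1 and mean zero. Set

$$f_0=\phi_\kappa+v,\qquad v(x)=\phi(x)\eta(x)\sigma(\kappa x).$$

Then $f_0+g$ has scale $\kappa$.

Since $\sigma$ has bounded primitives of all orders, $\int Av$ is negligible whenever each derivative of $A$ is uniformly bounded on $[-z_1/2,z_1/2]$. This applies to the moments of $v$. It also applies to $T_l(\tilde g,v)$ and $T_l(v,\tilde g)$ on $(0,\pi/4]$, where $\tilde g=\phi_\kappa+g$. For the first, use (A.1). For the second, $A(x)=\tilde G((z_l-x\cos\theta)/\sin\theta)$. The argument of $\tilde G$ is at least $z_1/(2\sin\theta)$, so the rapid decay of $\tilde g$ and its derivatives absorbs all powers of $1/\sin\theta$.

Moreover $T_l(v,v)=(\int v)^2$, because $v(x)v(y)$ is supported inside the circle of radius $z_1$. Using (A.2) and (A.3), we obtain

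$$\|W(f_0+g,f_0+g)-W(\phi,\phi)-2W(\phi,g)\|_{N+1}+|\mathcal M(f_0-\phi)|\le C\epsilon^2.\tag{A.7}$$

*Step 2: the series of chirps.* For an arc $(l,\Gamma)$, let $h^{l,\Gamma}$ be the $l$-th component of $h$ on $\Gamma$, extended by zero. It is of class $C^N$ because $\mathcal Jh=0$.

Fix a smooth compactly supported kernel $\varrho$ with integral 1 and vanishing moments of orders $1,\dots,N-1$. Let $\zeta_\mu$ be a cutoff supported in $\Gamma''$, equal to 1 at the points of $\Gamma$ at distance at least $2\mu^{-1/2}$ from its ends, with $\|\zeta_\mu\|_s\le C_s\mu^s$. Define

$$h^{l,\Gamma}_\mu=\zeta_\mu\cdot\big(\mu\varrho(\mu\,\cdot)*h^{l,\Gamma}\big).$$

Taylor's formula, applied to the convolution and at the ends of $\Gamma$, gives

$$\|h^{l,\Gamma}_\mu-h^{l,\Gamma}\|_0\le C\epsilon\mu^{-N/2}.$$

Also $\|h^{l,\Gamma}_\mu\|_s\le C_s\epsilon\mu^s$ for all $s$.

List the arcs in a sequence of period $\nu$. If the $n$-th one is $(l,\Gamma)$, set

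$$h_n=h^{l,\Gamma}_{\mu_n}-h^{l,\Gamma}_{\mu_{n-\nu}},$$

omitting the second term when $n\le\nu$. By telescoping, $\sum_n[h_n]=h$ uniformly.

For $n>\nu$ we have $\mu_{n-\nu}^{-N/2}=\delta_n^4$, and for $n\le\nu$ we have $\epsilon\le\delta_n^4$. Thus $\|h_n\|_0\le C\delta_n^4$, and (A.3) gives $\|h_n\|_s\le C_s\delta_n^2\mu_n^s$ for all $s$.

Apply Lemma 2 to $h_n/\delta_n^2$, with $\mu=\mu_n$, $s_0=N+1$ and $p=2N$. It yields $\mu_n$-chirps $\psi_n$, with constants independent of $n$. Put $w=w(h)=\sum_n\delta_n\psi_n$. Since $\psi_n$ has scale $\mu_{n+1}$, this series converges in $C^k$, and

$$\|w\|_k\le C\sum_n\mu_{n+1}^{-1}\le C/\kappa.\tag{A.8}$$

The form $W$ is continuous from $L^1\times L^1$ to the supremum norm, so

$$W(w,w)-h=\sum_n\big\{\delta_n^2W(\psi_n,\psi_n)-[h_n]\big\}+2\sum_{j<n}\delta_j\delta_nW(\psi_j,\psi_n).$$

Lemma 2 bounds the terms of the first sum. The functions $f_0+g$ and $\psi_j$, $j<n$, all have scale $\mu_n$, so Lemma 1 bounds their interactions with $\psi_n$. The moments of $\psi_n$ are negligible in $\mu_n$. Therefore

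$$\|W(w,w)-h\|_{N+1}+\|W(f_0+g,w)\|_{N+1}+|\mathcal Mw|\le C\sum_nn\mu_n^{-2N}\le C\epsilon^2.\tag{A.9}$$

*Step 3: exact solution.* With $f=f_0+g+w(h)$, define $\mathcal R$ by

$$\big(W(f,f)-W(\phi,\phi),\ \mathcal M(f-\phi)\big)=\mathcal L(g,h)+\mathcal R(g,h).$$

By (A.7) and (A.9), $\mathcal R=O(\epsilon^2)$ on $\mathcal B$, with its first component measured in $C^{N+1}$.

Each $\psi_n$ depends continuously on $h$, and the series for $w$ converges uniformly on $\mathcal B$. So $\mathcal R$ is continuous for the supremum norm. Since bounded sets of periodic $C^{N+1}$ functions are relatively compact in $C^N$, the map $\mathcal R$ is also continuous for the $C^N$ norm and has relatively compact image.

Write $\beta=(\beta_1,\dots,\beta_m)$. The operator $\mathcal L$ does not depend on $\kappa$. Hence, for large $\kappa$, the map

$$(g,h)\mapsto\mathcal L^{-1}\big[(\epsilon^2\beta,0)-\mathcal R(g,h)\big]$$

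sends the closed convex set $\mathcal B$ into itself. By Schauder's theorem it has a fixed point. The corresponding $f$ is even, has the moments of $\phi$ of orders $0,\dots,k$, and satisfies $W(f,f)=W(\phi,\phi)+\epsilon^2\beta$.

The difference $f-f_0$ is supported in $(-Z,Z)$ and, by (A.8), tends to zero in $C^k$ as $\kappa\to\infty$. On $[-Z,Z]$, $f_0$ has a positive lower bound independent of $\kappa$. So, for large $\kappa$, $f$ is a $C^k$ probability density, positive exactly on $(-\kappa-1,\kappa+1)$. As $T_l(\phi,\phi)=\Phi(z_l)$, we have (3.1) with $\tau=\epsilon^2$.

*Step 4: properties (i) and (ii).* For (i), take $\sigma=0$. Then $(\ln f)''\to-1$ uniformly on $[-Z-1,Z+1]$, and $f=\phi_\kappa$ outside $[-Z,Z]$. So $f$ is log-concave for large $\kappa$.

For (ii), let $H$ denote the differential entropy and put $\pi_0=P(|S_1|\le z_1/2)$. Let $H_0$ and $H_1$ be the entropies of $S_1$ conditioned on this event and on its complement. Then

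$$H(S_1)\le\pi_0H_0+(1-\pi_0)H_1+\ln2.$$

Entropy is concave and is not decreased by adding an independent variable. Conditioning both sources in this way therefore gives

$$H\big((S_1+S_2)/\sqrt2\big)\ge\pi_0^2H_0+(1-\pi_0^2)H_1-\tfrac12\ln2.$$

The mutual information in (ii) is $2H((S_1+S_2)/\sqrt2)-2H(S_1)$, which is thus at least

$$2\pi_0(1-\pi_0)(H_1-H_0)-3\ln2.$$

As $\kappa\to\infty$ with $\sigma$ fixed, $\pi_0$ and $H_1$ tend to their Gaussian values. Meanwhile $\pi_0H_0$ tends to its Gaussian value minus

$$\int\phi(x)\int_0^1[1+\eta(x)\sigma(t)]\ln[1+\eta(x)\sigma(t)]\,dt\,dx.$$

The inner integral is nonnegative by Jensen's inequality. Where $\eta=1$, it can be made arbitrarily large by concentrating the mass of $1+\sigma$ near the integers. Choosing first $\sigma$ and then $\kappa$ gives (ii). ∎

**Proof of Proposition 2**

Apply Proposition 1 with $\beta=0$, choosing the $z_l$ to include all nonzero numbers $|\Phi^{-1}(u)|$, $u\in U$. The density of $S_1\cos\theta+S_2\sin\theta$ is even, and is positive inside its support, which is an interval. So (3.1) gives (3.2).

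For $K=2$, the mixtures $\mathbf S$ and $\mathbf R_{\pi/4}\mathbf S$ then have the same numbers (2.2), so $U$ is not separating.

For any $K\ge2$, each component of $\mathbf R_\theta\mathbf S$ has quantile $\Phi^{-1}(u)$ at each $u\in U$. The joint moments of $\mathbf S$ up to order $k$ are those of a standard Gaussian vector, hence so are those of $\mathbf R_\theta\mathbf S$. Finally, $\det\mathbf R_\theta=1$. ∎

**Proof of Proposition 3**

Let the $z_l$ be the distinct nonzero numbers $|\Phi^{-1}(u_j)|$. Take $\beta_l=0$ for $l<m$. Take $\beta_m\ge0$, not identically zero, and supported within $\delta$ of the odd multiples of $\pi/4$. Apply Proposition 1 with (i).

Where $\beta_m(\theta)=0$, the quantiles of $S_1\cos\theta+S_2\sin\theta$ on the grid are Gaussian. Where $\beta_m(\theta)>0$, those at the levels $\Phi(\pm z_m)$ move strictly toward 0 and the others are unchanged. At least one of these two levels belongs to the grid, and they can only be its end points. So at least one spacing decreases and none increases.

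If the rows of $\mathbf{BA}$ have polar angles $\theta_1,\theta_2$, it follows that

$$C_d(\mathbf B)=\text{const}+D(\theta_1)+D(\theta_2)-\ln|\sin(\theta_1-\theta_2)|.$$

Here $D$ is continuous and symmetric, negative where $\beta_m>0$, and zero elsewhere. The minimum is attained exactly when the rows are orthogonal and both angles minimize $D$. These angles lie in the support of $\beta_m$. ∎

**Proof of Proposition 4**

The argument is a direct version, for product measures, of two known principles: the analytic regularity of Radon transforms used by Boman and Quinto [1], and Kashiwara's "watermelon" theorem (see [3, Section 9.6]).

Let $\mathbf X$ and $\tilde{\mathbf X}$ be the two mixtures, and suppose that the convex hulls of their supports differ. Then a vertex of one of them, say that of $\mathbf X$, lies outside the other. After a common invertible affine transformation, we may assume that $\mathbf X=\mathbf S$, that each $S_j$ is nonnegative with 0 in its support, and that the origin is outside the support of $\tilde{\mathbf X}$.

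The function $(\omega,t)\mapsto P(\omega^{\mathrm T}\mathbf X\le t)$ is continuous for unit vectors $\omega$ and real $t$. At $t=0$ it takes both values 0 and 1, and the unit sphere is connected. Hence there are a unit vector $\omega_0$, a neighborhood $O$ of it on the sphere, and $t_0>0$, such that this function has its values in the given open interval of levels whenever $\omega\in O$ and $|t|<t_0$.

Since $P(Y\le t)\ge u$ is equivalent to $Q_Y(u)\le t$, the distribution functions of $\omega^{\mathrm T}\mathbf X$ and $\omega^{\mathrm T}\tilde{\mathbf X}$ agree for these $\omega,t$. Let $\Delta$ be the difference of the laws of $\mathbf X$ and $\tilde{\mathbf X}$, and let $\Delta_\omega$ be its image under $\mathbf x\mapsto\omega^{\mathrm T}\mathbf x$. Then $\Delta_\omega$ vanishes on $(-t_0,t_0)$ for $\omega\in O$.

For $\lambda\ge1$ and $\xi\in\mathbb R^K$, the Fourier representation of the Gaussian function gives, in polar coordinates,

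$$\int e^{-\lambda|\mathbf x|^2/2+\mathrm i\lambda\xi^{\mathrm T}\mathbf x}d\Delta(\mathbf x)=\Big(\frac\lambda{2\pi}\Big)^{K/2}\int\!\!\int_0^\infty r^{K-1}e^{-\lambda|r\omega-\xi|^2/2}\Big[\int e^{\mathrm i\lambda rt}d\Delta_\omega(t)\Big]dr\,d\omega.\tag{A.10}$$

Shrink $O$, and restrict $\xi$ to a small closed cube centered at $\omega_0$, so that $\omega^{\mathrm T}\xi\ge1/2$ on $O$ and the cube lies inside the open cone over $O$. The contribution of $\omega\notin O$ is then $O(e^{-c\lambda})$. For $\omega\in O$, extending the integral in $r$ to the whole line also changes the result by $O(e^{-c\lambda})$. A shift of the contour gives

$$\Big|\int_{-\infty}^\infty r^{K-1}e^{-\lambda|r\omega-\xi|^2/2+\mathrm i\lambda rt}dr\Big|\le C(1+|t|)^{K-1}e^{-\lambda t^2/2}.$$

Since $|t|\ge t_0$ on the support of $\Delta_\omega$, (A.10) is $O(e^{-c\lambda})$ uniformly on the cube.

The contribution of $\tilde{\mathbf X}$ to the left side of (A.10) is also $O(e^{-c\lambda})$, because its support avoids the origin. By the independence of the $S_j$, uniformly on the cube,

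$$\prod_{j=1}^K|G_{j,\lambda}(\xi_j)|\le Ce^{-c\lambda},\qquad\text{where }G_{j,\lambda}(\zeta)=\mathrm E\,e^{-\lambda S_j^2/2+\mathrm i\lambda\zeta S_j}.$$

So for each $\lambda$ there is an index $j$ such that $|G_{j,\lambda}|\le Ce^{-c\lambda/K}$ on the whole $j$-th side of the cube.

As $S_j\ge0$, the entire function $G_{j,\lambda}$ has modulus at most 1 in the closed upper half-plane. Subharmonicity then yields

$$\ln|G_{j,\lambda}(\mathrm i)|\le\frac1\pi\int\frac{\ln|G_{j,\lambda}(x)|}{1+x^2}\,dx\le C-c'\lambda,$$

with $C$ and $c'>0$ independent of $j$ and $\lambda$. On the other hand, for every $\delta>0$,

$$G_{j,\lambda}(\mathrm i)\ge e^{-\lambda(\delta+\delta^2/2)}\min_iP(S_i\le\delta),$$

and the minimum is positive. Taking $\delta+\delta^2/2<c'$ and letting $\lambda\to\infty$ gives a contradiction.

The two convex hulls are thus the same parallelepiped. Its edge directions determine the columns of the mixing matrix up to order and scale. ∎
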